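# Optimal Adaptive Sample Selection for Regularized Learning with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a regularized empirical risk can be minimized with a given number of sample reads. The algorithm may choose each sample adaptively and compute without restriction, but it keeps only $o(n^2)$ bits between reads. The features are Gaussian with dimension proportional to $n$, the labels are independent of the features, and the loss is smooth and convex. We show that the optimal error is the value of a control problem for one Brownian motion, and that a dual coordinate method with $O(n\log n)$ bits attains it. We also compute the optimal linear rate, including its constant. Adaptive selection is strictly faster than every data-independent order unless the loss has constant curvature.

**Keywords**: Adaptive Sampling, Dual Coordinate Methods, Time-Space Tradeoff, Approximate Message Passing.

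## 1 Introduction

This paper asks how much can be gained by choosing which training sample to read next. Incremental methods such as stochastic dual coordinate ascent (Shalev-Shwartz and Zhang, 2013) revisit a fixed training set and converge linearly with little memory. Many selection rules have been proposed to speed them up, including shrinking (Hsieh et al., 2008), importance sampling (Zhao and Zhang, 2015) and adaptive probabilities (Csiba et al., 2015). These works analyze particular rules, and do not identify the best one.

Oracle lower bounds for finite sums do not identify it either. For a linear predictor, one read reveals a whole sample, so an algorithm with enough memory finishes in one pass. The question is therefore one of memory. Sharan, Sidford and Valiant (2019, Section 1.1) posed it for linear regression: if $O(p)$ samples in dimension $p$ are held in read-only storage, what is the tradeoff between working memory, error and the number of reads?

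We give the exact answer for subquadratic memory on Gaussian data with random labels. It covers least squares, logistic regression and other smooth convex losses.

- For every budget of $\tau n$ reads, we determine the limiting optimal error over all algorithms and all adaptive selection rules.
- The number of passes needed for error $\epsilon$ is $(c^*+o(1))\log(1/\epsilon)$, with an explicit $c^*$. An optimal rule revisits each sample periodically, with a period set by the curvature of its loss.
- We find the corresponding constant $c_0$ for data-independent orders, and show that $c^*<c_0$ exactly when the curvature is not constant.

Throughout, $n\to\infty$ first, with the number of passes fixed.

## 2 Regularized Learning and its Scalar Formulation

We consider
$$w^*=\arg\min_{w\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell(y_i,z_i^\top w)+\frac\lambda2\|w\|^2,\qquad \mathrm{err}(w)=\frac{\|w-w^*\|^2}{\|w^*\|^2}.$$
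The matrix $Z$ has rows $z_i^\top$. A prime on a function denotes the derivative in its last argument, and $N$ denotes an independent standard normal variable.

**Assumption 1.** The number $\lambda>0$ is fixed and $p/n\to\varphi\in(0,\infty)$. The $z_i$ are i.i.d. $\mathcal N(0,I_p)$. The labels are i.i.d., take finitely many real values, and are independent of $Z$. Each $\ell(y,\cdot)$ is $C^2$ with $0\le\ell''\le L$, and $\mathrm E\,\ell'(y,0)^2>0$.

An *algorithm with $S$ bits* has a memory state in $\{0,1\}^S$, initially independent of the data. At each step it chooses an index $i$ from its state, reads $(z_i,y_i)$ exactly, and computes a new state. Its output is a function of the last state. All these maps are arbitrary measurable functions, which may depend on the time and on free random numbers. The algorithm is *oblivious* if its indices depend only on the random numbers.

For $\chi\ge0$, let $g(y,h)$ be the unique solution of $g=-\ell'(y,h+\chi g)$. The equations in the next lemma are the usual ones of high-dimensional M-estimation (El Karoui et al., 2013; Donoho and Montanari, 2016).

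**Lemma 1.** There are $\chi,r>0$ such that
$$\varphi=\lambda\chi-\chi\,\mathrm E g'(y,rN),\qquad \varphi r^2=\chi^2\,\mathrm E g(y,rN)^2 .$$
Put $c=r\sqrt\varphi/\chi$ and $G(y,b)=g(y,rb)/c$. Then $G'$ is bounded and continuous, and, with expectations taken at $(y,N)$,
$$\mathrm EG^2=1,\quad \theta:=\mathrm EG'^2<1,\quad 1+\frac{\mathrm EG'}{\sqrt\varphi}=\frac{\lambda\chi}{\varphi},\quad cG=-\ell'\big(y,r(b+\sqrt\varphi G)\big).\tag{1}$$

*Proof.* Let $k=-\chi g$. Then $k'=\chi\ell''/(1+\chi\ell'')\in[0,1)$ and $|k(y,0)|\le\chi|\ell'(y,0)|$. Evaluate $k$ at $(y,rN)$. Gaussian integration by parts gives
$$\mathrm E(k-k(y,0))^2\le \mathrm E[(k-k(y,0))rN]=r^2\mathrm Ek'.$$
Hence $\mathrm Ek^2\le r^2\mathrm Ek'+C\chi(1+r)$ for $\chi\le\varphi/\lambda$.

The function $\lambda\chi+\mathrm Ek'-\varphi$ is negative at $\chi=0$ and nonnegative at $\chi=\varphi/\lambda$. The function $r^2(\lambda\chi+\mathrm Ek')-\mathrm Ek^2$ is nonpositive at $r=0$ and nonnegative for large $r$. By the Poincaré–Miranda theorem they have a common zero. There $\chi>0$, and $r=0$ would force $\ell'(y,0)=0$ almost surely.

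Finally, $G'=-k'/\sqrt\varphi$, so $\theta\le\mathrm Ek'/\varphi=1-\lambda\chi/\varphi$. The other identities follow by substitution. ∎

Fix such a solution. A *state* is either $*$, meaning unread, or a triple $(u,y,b)$ with $u\in[0,1]$. For a function $f(y,b)$, write
$$\langle f\rangle_{(u,y,b)}=\mathrm E_Nf(y,b+\sqrt{1-u}\,N),\qquad\langle f\rangle_*=\mathrm Ef(y,N).$$
Put $U(*)=0$, and $U(s)=\langle G\rangle_s$ otherwise. Let $V(s)=\langle G^2\rangle_s-U(s)^2$.

Take a label $y$, a standard Brownian motion $\beta$ and a random seed, all independent. A *plan* starts from $s_0=*$ and *level* $q_0=0$, and has finitely many steps. At step $k$ it chooses a reading event $E_k$. This event may depend on the seed and, if $s_{k-1}=(u,y,\beta_u)$, also on $y$ and the path of $\beta$ up to time $u$. Then
$$s_k=\begin{cases}(q_{k-1},y,\beta_{q_{k-1}})&\text{on }E_k,\\ s_{k-1}&\text{otherwise,}\end{cases}\qquad q_k=\mathrm E\,U(s_k)^2 .$$
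The *cost* is $\sum_k\mathrm P(E_k)$. A plan is *blind* if its events depend only on the seed. Define
$$v(\tau)=\sup\{\text{final level of a plan of cost at most }\tau\},$$
and define $v_0(\tau)$ in the same way with blind plans.

The martingale property and the Gaussian Poincaré inequality give
$$\begin{gathered}\mathrm E\langle f\rangle_{s_k}=\mathrm Ef,\qquad 1-q_k=\mathrm EV(s_k),\qquad q_k-q_{k-1}=\mathrm E\big(U(s_k)-U(s_{k-1})\big)^2,\\ V(u,y,b)\le(1-u)\langle G'^2\rangle_{(u,y,b)} .\end{gathered}\tag{2}$$
In particular, the levels are nondecreasing and lie in $[0,1]$.

Let $\rho_k$ be the law of $s_k$, and let $\sigma_k=\mathrm P(E_k,\ s_{k-1}\in\cdot)$. Then
$$0\le\sigma_k\le\rho_{k-1},\qquad\rho_k=\rho_{k-1}-\sigma_k+\sigma_k\mathsf T_{q_{k-1}},\qquad q_k=\int U^2d\rho_k.\tag{3}$$
Here $\mathsf T_q$ sends $(u,y,b)$ to $(q,y,b+\sqrt{q-u}\,N)$, and sends $*$ to $(q,y,\sqrt qN)$ with a fresh label. Conversely, every solution of (3) starting from $*$ is a plan: read with probability $d\sigma_k/d\rho_{k-1}$.

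**Lemma 2.** Let $\gamma>0$. A plan with $K$ steps can be replaced by one with the same cost, no smaller final level, at most $K$ reads on every outcome, and all reading probabilities at most $\gamma$. Blindness is preserved.

*Proof.* Split each step into $\lceil1/\gamma\rceil$ substeps. On the original event $E_k$, read in one substep chosen uniformly by the seed. By induction, these reads occur at levels at least $q_{k-1}$. Thus at least as much of $\beta$ is revealed as before. So $E_{k+1}$ is still admissible, and Jensen's inequality shows that the new level is at least $q_k$. ∎

## 3 Proposed Method: Dual Coordinate Updates by Conditional Means

The method keeps a state $s_i$ for each sample. The number $cU(s_i)$ estimates the optimal dual variable $-\ell'(y_i,z_i^\top w^*)$.

Time is divided into $K$ phases, where $K$ does not depend on $n$. A *controller* chooses the samples. It is any algorithm in the sense of Section 2, and it may also inspect the variables of the method between phases. Let $R_k$ be the set of samples read in phase $k$. The *history* of a sample is the set of phases in which it has been read.

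For each nonempty $Q\subseteq[K]$, we store a vector $d_Q$. With $\max\emptyset=0$, put
$$x_k(P)=\sum_{Q:\ Q\cap P=\emptyset,\ \max P<\max Q\le k}d_Q,\qquad x_k=x_k(\emptyset).$$

> **Algorithm 1**
>
> **Input:** a controller and an integer $D$.
>
> Initialize $q_0=0$, $d_Q=0$ and $s_i=*$. For the state $*$, use $u_i=b_i=0$.
>
> **For** $k=1,\dots,K$:
>
> 1. When sample $i$ is first read in this phase, let $P$ be its previous history. If $|P|\ge D$, ignore the read. Otherwise:
>    - Let $x$ be the projection of $x_{k-1}(P)$ onto the ball of radius $\sqrt{q_{k-1}-u_i}$.
>    - With a fresh $\omega_{ik}\sim\mathcal N(0,1)$, set
>    $$\tilde s=\Big(q_{k-1},\ y_i,\ b_i+z_i^\top x+\sqrt{q_{k-1}-u_i-\|x\|^2}\;\omega_{ik}\Big).$$
>    - Add $\{z_i(U(\tilde s)-U(s_i))-\langle G'\rangle_{s_i}x\}/\sqrt{np}$ to $d_{P\cup\{k\}}$, and set $s_i\leftarrow\tilde s$.
> 2. Set $q_k=\min\{1,\ q_{k-1}+\sum_{\max Q=k}\|d_Q\|^2\}$.
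>
> **Output:** $rx_K$.

Stored numbers are rounded to multiples of $n^{-3}$ and clipped to $[-n,n]$, so the method uses $O(n\log n)$ bits. The term $\langle G'\rangle x$ is an Onsager correction, as in approximate message passing (Bayati and Montanari, 2011).

The condition $Q\cap P=\emptyset$ makes a sample use only increments from samples that have never shared a phase with it. This restriction lets us analyze the method under an arbitrary controller. We can therefore run it alongside any competing algorithm, which is how we prove the lower bound.

## 4 Optimal Error and Optimal Linear Rate

**Theorem 3.** Suppose Assumption 1 holds, and fix $\tau,\eta>0$. For all large $n$, each of the following holds with probability at least $1-\eta$.

1. The output $\hat w$ of any given sequence of algorithms with $o(n^2)$ bits and at most $\tau n$ reads satisfies $\mathrm{err}(\hat w)\ge1-v(\tau)-\eta$.
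2. Algorithm 1, with a suitable controller, $O(n\log n)$ bits and at most $\tau n$ reads, has error at most $1-v(\tau)+\eta$.

For oblivious algorithms, both statements hold with $v_0$ in place of $v$.

Next we evaluate the rate. Let
$$W=G'(y,N)^2,\qquad\psi(t)=\frac{e^t-1}{t}.$$
For $a>0$, let $\pi(a)>0$ solve $(\pi-1)e^\pi+1=1/a$. At $a=0$, we interpret both $1/\pi(a)$ and $a\psi(\pi(a))$ as zero.

**Theorem 4.** Suppose in addition that $\theta>0$. There are unique $\mu^*,\pi_0>0$ such that
$$\mathrm E\big[W\psi(\pi(\mu^*W))\big]=1,\qquad\theta\psi(\pi_0)=1.$$
As $\epsilon\to0$,
$$\frac{\inf\{\tau:v(\tau)\ge1-\epsilon\}}{\log(1/\epsilon)}\to c^*:=\mathrm E\frac1{\pi(\mu^*W)},\qquad\frac{\inf\{\tau:v_0(\tau)\ge1-\epsilon\}}{\log(1/\epsilon)}\to c_0:=\frac1{\pi_0}.$$
Moreover, $c^*\le c_0$, with equality if and only if $W$ is almost surely constant.

The proofs are in the appendix. The rule behind Theorem 4 rereads a sample whenever the error has fallen by the factor $e^{\pi(\mu^*W)}$. Here
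$$\sqrt{\varphi W}=\frac{\chi\ell''}{1+\chi\ell''},$$
with $\ell''$ evaluated at the argument in (1). For short periods, $\pi(a)\sim\sqrt{2/a}$, so the reading frequency is proportional to this quantity.

For the logistic loss, $W$ is not constant. Adaptive selection is then strictly faster than every algorithm that uses cyclic order, random reshuffling or data-independent sampling.

For the squared loss, $V(u,y,b)$ depends only on $u$. Any plan can then be made blind by basing its decisions on an independent copy of $(y,\beta)$. Hence $v=v_0$ at every budget. If also $\varphi=1$, then $\lambda\chi(1+\chi)=1$ and $\theta=\chi^2/(1+\chi)^2$, which gives $c^*\sim1/(4\sqrt\lambda)$ as $\lambda\to0$. With $\kappa=p/\lambda$, the optimal number of reads is thus $\frac14\sqrt{n\kappa}\log(1/\epsilon)$ to leading order.

## 5 Related Works

The closest lower bounds concern memory. Sharan et al. (2019) proved a memory-sample tradeoff for regression on fresh samples, and OpenAI (2026) obtained an $\Omega(p\log(1/\epsilon))$ bound in that setting. Dagan, Kur and Shamir (2019) proved quadratic space bounds for one pass. Those models do not allow a sample to be revisited. Cutting a computation into phases and grouping its inputs by history is a device from branching program lower bounds; see Beame et al. (2003).

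A second line concerns oracle models. Woodworth and Srebro (2016) determined the order of the complexity of finite sums up to logarithmic factors, and accelerated variance reduction attains it (Allen-Zhu, 2017). Celentano, Montanari and Wu (2020) obtained exact optimal estimation errors on Gaussian data within a class of batch first-order methods. Theorem 3 places no restriction on the form of the updates, and it also optimizes over the selection rule.

A third line is approximate message passing. Sequential updates appear in Manoel et al. (2015). Martingale increments and the link to stochastic control appear in Montanari (2019) and El Alaoui, Montanari and Sellke (2021). Algorithm 1 uses these ideas. Their state evolution results do not cover an order chosen by an arbitrary program that reads the same data. Appendix A supplies this extension.

## 6 Conclusion

We determined the optimal error and the optimal linear rate of adaptive sample selection with subquadratic memory. Near-linear memory attains both, and the gain from adaptivity is governed by the variation in curvature.

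Algorithm 1 establishes attainability, but its constants are exponential in the number of phases. Practical versions, labels that depend on the features, and numbers of passes that grow with $n$ remain to be studied.

## A Appendix: Proof of Theorem 3

By fixing its best seed, we may assume that the controller is deterministic. The *transcript* $\mathcal T_k$ records, for each phase up to $k$, the indices read, the controller's final memory state and the variables of Algorithm 1. It has $o(n^2)$ bits.

Let $\rho_k^n$ be the empirical law of the states after phase $k$. Let $\sigma_k^n$ put mass $1/n$ on the previous state of each sample updated in phase $k$. For these measures, convergence means weak convergence together with convergence of the second moment of $b$.

We call the run *asymptotically a plan* if every subsequence has a further subsequence along which, almost surely, $(\rho^n_k,\sigma^n_k,q_k)_k$ is relatively compact and all its limit points satisfy (3).

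**Theorem 5.** For all $\tau,\eta>0$ and all large $D$, there is $\gamma>0$ with the following property. Fix any $K$ and any controller with $o(n^2)$ bits, at most $\tau n$ reads and $|R_k|\le\gamma n$. Then the run is asymptotically a plan. Moreover, let $\hat w$ be any function of $\mathcal T_K$. For large $n$, with probability at least $1-\eta$,
$$\mathrm{err}(\hat w)\ge1-q_K-\eta,\qquad\mathrm{err}(rx_K)\le1-q_K+\eta.$$
The first assertion remains true if each state is tagged with its current history or, for an oblivious controller, with its complete history.

*Proof of Theorem 3.* For part 1, use the given algorithm as controller, and cut its reads into phases of length $\lfloor\gamma n\rfloor$. Every limiting plan costs at most $\tau$, so $q_K\le v(\tau)+o(1)$ in probability. Now apply Theorem 5. For an oblivious algorithm, the updates are selected by the complete-history tag. This tag serves as the seed, so the limiting plans are blind.

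For part 2, choose a nearly optimal plan, take $D$ large and above its number of steps, and refine the plan by Lemma 2. Tag states with current histories. In phase $k$, the controller selects at most $n\mathrm P(E_k)$ samples with fewer than $D$ previous reads. It chooses them so that their empirical measure is closest to $\sigma_k$ in a metric for weak convergence.

If $\rho^n_{k-1}\to\rho_{k-1}$, this distance tends to zero: partition the state space into small continuity sets and select the right proportion from each. By induction and Theorem 5, the run converges in probability to the chosen plan. For a blind plan, instead assign complete histories to the indices in advance, in the proportions given by the plan, rounding down the nonempty ones. ∎

**Notation.** For random quantities, $o(\cdot)$ and $O(\cdot)$ hold in probability. All normalized norms below are bounded by polynomials in normalized norms of Gaussian matrices and vectors. Their moments are therefore bounded, and we may take expectations in these estimates. Rounding and clipping contribute $o(1)$.

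Let $\xi_i=(z_i,y_i,\omega_{i1},\omega_{i2},\dots)$. Let $B_k(P)$ be the set of samples with history $P$ after phase $k$, and let $R_P=\bigcup_{l\in P}R_l$. Define
$$\mathcal A_k(B)=\sigma(\mathcal T_k;\ \xi_i,\ i\notin B),\qquad\mathcal G_P=\sigma(\mathcal T_{\max P};\ \xi_i,\ i\in R_P),$$
$$A_k(P)=\frac1n\sum_{i\in B_k(P)}(z_iz_i^\top-I).$$
Note that $\|A_k(P)\|=O(1)$ and $\operatorname{tr}A_k(P)/p=o(1)$.

A random vector $x$ is *$\mathcal G$-spread* if $\max_{a\in\mathcal L}|a^\top x|=o(1)$ for every $\mathcal G$-measurable list $\mathcal L$ of $e^{o(n)}$ unit vectors. This property is preserved by finite sums, by $o(1)$ perturbations and by passing to a smaller $\sigma$-field. It implies
$$\varepsilon_m:=\limsup_n\ \sup_{\mathcal L}\ \mathrm E\max_{\Pi\in\mathcal L}\|\Pi x\|^2\to0\quad(m\to\infty),\tag{4}$$
where $\mathcal L$ now ranges over $\mathcal G$-measurable lists of at most $4^{n/m}$ orthogonal projections of rank at most $n/m$. Indeed, the unit sphere of each range has a $1/2$-net of size $5^{n/m}$. A failure of (4) would thus contradict spreadness along a diagonal subsequence.

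*Proof of Theorem 5.* We use Lemmas 7 and 8, which are proved afterwards.

*Step 1 (Induction over phases).* We prove the following statements for each $k$.

- **(i)** For $l\le k$ and $P\subseteq[l-1]$, the vector $d_{P\cup\{l\}}$ is $\mathcal A_{l-1}(B_{l-1}(P))$-spread. Distinct vectors among these have inner product $o(1)$.
- **(ii)** The first $k$ phases are asymptotically a plan, and $q_k=\sum_{\max Q\le k}\|d_Q\|^2+o(1)$.
- **(iii)** For nonempty $P\subseteq[k]$, we have $\mathrm E\,x_k(P)^\top A_k(P)x_k(P)\le o(1)$.

They are trivial for $k=0$. Assume them up to $k-1$.

If $P,P'\subseteq[l-1]$ are disjoint, then $B_{l-1}(P')$ does not meet $R_P$. Hence
$$\mathcal G_P\subseteq\mathcal A_{l-1}(B_{l-1}(P')).\tag{5}$$
So $x_{k-1}(P)$ is $\mathcal G_P$-spread for nonempty $P$. Also, $\|x_{k-1}(P)\|^2\le q_{k-1}-q_{\max P}+o(1)$. The projection in Algorithm 1 therefore moves this vector by $o(1)$.

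Fix $P\subseteq[k-1]$ with $|P|<D$. For every $i\in B_{k-1}(P)$, consider the update that would be made if $i$ were read in phase $k$. Its increment $U(\tilde s)-U(s_i)$ is a uniformly Lipschitz function $f_i$ of $z_i^\top x$ and the fresh randomness. When $z_i^\top x$ is replaced by $\|x\|N$, the mean derivative of $f_i$ is $\langle G'\rangle_{s_i}$. Its mean is zero if $P\ne\emptyset$.

Let $d_P^-$ and $d_P^+$ be the sums of these hypothetical vector updates over $B_{k-1}(P)$ and $B_k(P)$, respectively. For $|P|\ge D$, set both to zero. Then
$$d_{P\cup\{k\}}=d_P^--d_P^++o(1).\tag{6}$$
Lemma 8 applies to $d_P^-$ by (iii). It applies to $d_P^+$ by (iii) and Lemma 7. Since $\mathcal A_{k-1}(B_{k-1}(P))\subseteq\mathcal A_k(B_k(P))$, equation (6) gives the spreadness in (i), and hence orthogonality to earlier increments.

For $P\ne P'$, all four products $(d_P^\pm)^\top d_{P'}^\pm$ are $o(1)$. In each case, one factor is spread given a $\sigma$-field that determines the other. This proves (i).

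Likewise, $(d_P^+)^\top d_{P\cup\{k\}}=o(1)$. Lemma 8(b) with $M=I$ now gives
$$\|d_{P\cup\{k\}}\|^2=\frac1n\sum_{i\in B_{k-1}(P)\cap R_k}\bar{\mathrm E}f_i^2+o(1).\tag{7}$$
Apply Lemma 8(a) to $B_{k-1}(P)$ and $B_k(P)$, subtract, and sum over $P$. This gives the middle equation of (3), up to $o(1)$, against bounded Lipschitz functions and against $b^2$. The test functions may depend on the tags.

Pass to a subsequence on which these errors vanish almost surely for a countable convergence-determining family. Since $\sigma_k^n\le\rho_{k-1}^n$, relative compactness is inherited from the preceding phase. By (2) and (7), the limiting increase of $\sum\|d_Q\|^2$ equals that of $\int U^2d\rho$. The cap at one is therefore inactive in the limit, and (ii) follows.

Statement (iii) is trivial if $k\in P$. Otherwise, write $A_l=A_l(P)$ and put
$$\tilde x=x_{k-1}(P)+\sum_{P'\cap P=\emptyset}d_{P'}^-=x_k(P)+\sum_{P'\cap P=\emptyset}d_{P'}^++o(1),$$
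where $P'\subseteq[k-1]$. This vector is $\mathcal A_{k-1}(B_{k-1}(P))$-measurable, and it is $\mathcal G_P$-spread by (5).

Expand the two quadratic forms below. Cross terms vanish by spreadness. The diagonal terms in $d^\pm_{P'}$ vanish by Lemma 8(b), because $\operatorname{tr}A_l/p=o(1)$. Thus
$$\tilde x^\top A_{k-1}\tilde x=x_{k-1}(P)^\top A_{k-1}x_{k-1}(P)+o(1),\qquad\tilde x^\top A_k\tilde x=x_k(P)^\top A_kx_k(P)+o(1).$$
Lemma 7, applied to $\tilde x$, proves (iii).

*Step 2 (Continuing the run).* For the analysis only, append $J$ cyclic passes, cut into phases of at most $\gamma n$ reads. Let $K'$ be the last phase. Step 1 applies to the whole run.

We call a quantity *small* if it tends to zero in probability as $n\to\infty$, $\gamma\to0$, $D\to\infty$ and $J\to\infty$, in this order. After the first limit, our bounds will not depend on $K$ or on the controller.

Let $H_i$ be the final history of sample $i$. Call the sample *heavy* if $|H_i|>D$, and *light* otherwise. The heavy fraction is at most $\delta=(\tau+J)/D$.

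Let $e_j$ be one minus the level after $j$ appended passes. Every light sample is updated in every such pass. Since $V$ is bounded, (2) gives
$$e_j\le\theta e_{j-1}+C\delta+o(1).$$
Thus $e_{J-1}$ and $e_J$ are small.

Say that $i$ *uses* $Q$ if $d_Q$ occurs in the direction $x_{k-1}(P)$ of one of its updates. This happens at most once. A light sample uses $Q$ exactly when $Q\cap H_i=\emptyset$ and $\max Q<\max H_i$. Nonzero increments have $|Q|\le D$, and hence $|R_Q|\le D\gamma n$. It follows that
$$\Xi:=\frac1n\sum_i\ \sum_{Q\text{ not used by }i}\|d_Q\|^2\le\delta+D\gamma+e_{J-1}+o(1)\tag{8}$$
is small.

*Step 3 (Approximate optimality conditions).* Let $a_i$ be the final value of $U(s_i)$. Put $\alpha=ca$ and $w=rx_{K'}$. Summing all updates gives
$$\frac{Z^\top a}{\sqrt{np}}=x_{K'}+\frac1{\sqrt\varphi}\sum_Qc_Qd_Q+o(1),\qquad c_Q=\frac1n\sum_{i\text{ uses }Q}\langle G'\rangle_{s_i},$$
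where the states in $c_Q$ are those after phase $\max Q$.

By (2), the corresponding average over all samples is $\mathrm EG'+o(1)$. Orthogonality then gives
$$\Big\|\sum_Q(c_Q-\mathrm EG')d_Q\Big\|^2\le C\Xi+o(1).$$
Using (1), we conclude that
$$\|Z^\top\alpha/n-\lambda w\|\ \text{ is small}.\tag{9}$$

Next, for a light sample, split $z_i^\top x_{K'}$ into three parts:

- the used increments;
- the later increments, which sum to $z_i^\top x_{K'}(H_i)$;
- the remainder $T_i=\sum_{Q\cap H_i\ne\emptyset}z_i^\top d_Q$.

Up to $o(1)$ in mean square, the first part is $b_i$ minus the added noise. The decision to update $i$ in phase $k$ and the coefficient of $\omega_{ik}$ do not depend on $\omega_{ik}$. The noise terms of a sample are therefore orthogonal. The expected mean square of their sums is at most $\mathrm E\Xi+o(1)$.

The second part is small in mean square by (iii), since $\|x_{K'}(H_i)\|^2\le e_{J-1}+o(1)$.

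For the third part, inclusion-exclusion gives
$$T_i=\sum_{\emptyset\ne F\subseteq H_i}(-1)^{|F|+1}z_i^\top\sum_{Q\supseteq F}d_Q,\qquad\sum_{Q\supseteq F}d_Q=\frac{Z^\top a^F}{\sqrt{np}}-o^F+o(1).$$
Here $a_j^F$ sums the increments of $U(s_j)$ made with a history containing $F$, and $o^F$ sums the corresponding Onsager terms.

Each sample has at most $D$ updates, and each update counts for at most $2^D$ sets $F$. The sum of all squared scalar increments is at most $n+o(n)$, by Lemma 8(a) and (7). Therefore $\sum_F\|a^F\|^2\le C_Dn$. At most $D\gamma n$ updates count for a given $F$, so $\sum_F\|o^F\|^2\le C_D\gamma$.

For $k\in F$, the set $R_k$ contains both the support of $a^F$ and every $i$ with $F\subseteq H_i$. Also, $\sum_{\emptyset\neq F\subseteq H_i}(-1)^{|F|+1}a_i^F=a_i$. Lemma 9(b) now yields
$$\frac1n\sum_{i\text{ light}}(T_i-\sqrt\varphi\,a_i)^2\le C_D\gamma\log(e/\gamma)+o(1).$$

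Thus $z_i^\top x_{K'}-b_i-\sqrt\varphi a_i$ is small in mean square over light samples. For these samples, $|a_i-G(y_i,b_i)|\le C\sqrt{e_{J-1}}$. The last identity in (1) shows that
$$\frac1n\sum_{i\text{ light}}\big(\alpha_i+\ell'(y_i,z_i^\top w)\big)^2\ \text{ is small}.\tag{10}$$

*Step 4 (Comparison with the minimizer).* Put $\alpha_i^*=-\ell'(y_i,z_i^\top w^*)$, so that $\lambda w^*=Z^\top\alpha^*/n$. Let $w^{(i)}$ minimize the objective with term $i$ deleted. Monotonicity of gradients gives $\alpha_i^*z_i^\top(w^*-w^{(i)})\ge0$, and hence
$$|\alpha_i^*|\le|\ell'(y_i,z_i^\top w^{(i)})|.$$
The vector $w^{(i)}$ is independent of $z_i$ and has norm at most $C\|Z\|/\sqrt n$. Thus $\mathrm E(\alpha_i^*)^4\le C$. In every limiting plan, $\mathrm EU^4\le\mathrm EG^4$. Consequently, $n^{-1}\sum_{i\text{ heavy}}(\alpha_i-\alpha_i^*)^2$ is small.

By (9),
$$\lambda\|w-w^*\|^2\le\frac1n\sum_i(\alpha_i-\alpha_i^*)z_i^\top(w-w^*)+(\text{small})\|w-w^*\|.$$
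For light samples, use (10) and the monotonicity of $\ell'$. For heavy samples, use Cauchy–Schwarz. Since $\|Z\|=O(\sqrt n)$, we find that $\|w-w^*\|$ is small. So is $|\|w^*\|-r|$.

Finally, $x_{K'}-x_K$ is $\sigma(\mathcal T_K)$-spread and has squared norm $q_{K'}-q_K+o(1)$. Its component along $\hat w-rx_K$ is therefore $o(1)$. It follows that
$$\|w-\hat w\|^2\ge r^2(q_{K'}-q_K)-o(1),$$
with equality up to $o(1)$ when $\hat w=rx_K$. Since $1-q_{K'}$ is small, the theorem follows. ∎

**Lemma 6.** Let $B\subseteq B_k(P)$ be determined by $\mathcal T_k$. The conditional law of $\xi_B$ given $\mathcal A_k(B)$ has expected relative entropy $o(n^2)$ with respect to the prior. This law is determined by
$$\mathcal H=\sigma(\mathcal T_{\max P},\,B;\ \xi_i,\ i\in R_P\setminus B).$$
Under it, the noises $\omega_{il}$ with $l>\max P$ are standard normal and independent of the remaining data. For $P=\emptyset$, it is the prior.

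*Proof.* A transcript value $t$ fixes the sets $R_l$ and the initial memory of each phase. The event $\{\mathcal T_k=t\}$ is thus an intersection of events, the $l$-th of which involves only $\xi_{R_l}$ and the records up to phase $l$. Only those with $l\in P$ constrain $\xi_B$, and they involve no later noise. This proves the structural claims.

The relative entropy equals $-\log\mathrm P(\mathcal T_k=t\mid\xi_{B(t)^c})$. Concavity of $-a\log a$, applied separately for each $t$, bounds its expectation by the entropy of $\mathcal T_k$. ∎

**Lemma 7.** Let $\emptyset\ne P\subseteq[k-1]$. Suppose $x$ is $\mathcal A_{k-1}(B_{k-1}(P))$-measurable and $\mathcal G_P$-spread. Suppose also that $\|x\|$ has bounded moments and is at most $C$ with probability tending to one. Then
$$\mathrm E\,x^\top A_k(P)x\le\mathrm E\,x^\top A_{k-1}(P)x+o(1).$$

*Proof.* By truncation, assume $\|x\|\le C$. Partition $[n]$ into $m$ fixed pieces of size at most $\lceil n/m\rceil$. Let $B$ be the intersection of one piece with $B_{k-1}(P)$.

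Condition on $\mathcal A_{k-1}(B)$, and expose the data in $B$ as they are first read in phase $k$. The next index is determined by what has been exposed. Let $\nu$ be the conditional law of the next feature vector, and let $M$ be its second moment matrix.

Under the prior, adaptively exposed rows remain independent Gaussians. By the chain rule and Lemma 6, the expected sum of the divergences $\mathrm{KL}(\nu\|\mathcal N(0,I))$ is therefore $o(n^2)$. The Gaussian maximum entropy property gives
$$\mathrm{KL}(\nu\|\mathcal N(0,I))\ge\tfrac12\operatorname{tr}(M-I-\log M).$$
Each eigenvalue below $1-1/m$ contributes at least $1/(4m^2)$. So, apart from an expected $o(n)$ reads, the projection $\Pi$ onto these eigenspaces has rank at most $n/m$. In addition,
$$x^\top Mx\ge\|x\|^2-\|\Pi x\|^2-C^2/m.$$

By Lemma 6, $\Pi$ is determined by $\mathcal G_P$, the set $B$, its exposed subset and the next index. There are at most $n3^{\lceil n/m\rceil}$ choices for the last three objects. Applying (4) and summing over the pieces, we get
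$$\frac1n\,\mathrm E\sum_{i\in B_{k-1}(P)\cap R_k}\big((z_i^\top x)^2-\|x\|^2\big)\ge-\varepsilon_m-C^2/m-o(1).$$
Let $m\to\infty$. ∎

For the next lemma, put $B=B_k(P)$ and $\mathcal A=\mathcal A_k(B)$. Let $\omega_i$ denote $\omega_{il}$ for some fixed $l>\max P$, together with $y_i$ if $P=\emptyset$. For an $\mathcal A$-measurable vector $x$ and function $F_i$, write $\bar{\mathrm E}F_i=\mathrm E[F_i(\|x\|N,\omega_i)\mid\mathcal A]$.

**Lemma 8.** Let $x$ be $\mathcal A$-measurable with $\|x\|\le1$. If $P\ne\emptyset$, assume that $x$ is $\mathcal G_P$-spread and that $\mathrm E\,x^\top A_k(P)x\le o(1)$.

**(a)** Suppose the $F_i$ are $\mathcal A$-measurable and $|F_i(a)-F_i(\tilde a)|\le C(c_i+\|a\|+\|\tilde a\|)\|a-\tilde a\|$, where $\sum c_i^2=O(n)$. Then
$$\frac1n\sum_{i\in B}\big(F_i(z_i^\top x,\omega_i)-\bar{\mathrm E}F_i\big)=o(1).$$

**(b)** Suppose the $f_i$ are $\mathcal A$-measurable and $C$-Lipschitz, with $|f_i(0)|\le C$. If $P\ne\emptyset$, suppose $\bar{\mathrm E}f_i=0$. Then
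$$d=\frac1{\sqrt{np}}\sum_{i\in B}\big(z_if_i(z_i^\top x,\omega_i)-x\,\bar{\mathrm E}\partial_1f_i\big)$$
is $\mathcal A$-spread. For every $\mathcal A$-measurable symmetric $M$ with $\|M\|=O(1)$,
$$d^\top Md=\frac{\operatorname{tr}M}p\cdot\frac1n\sum_{i\in B}\bar{\mathrm E}f_i^2+o(1).$$

*Proof.* Suppose first that $P\ne\emptyset$. Intersect $B$ with the $m$ fixed pieces to obtain $B^1,\dots,B^m$. Let $Z_j=Z_{B^j}$ and $\mathcal A^j=\mathcal A_k(B^j)$, and let $\mathcal H^j$ be the field from Lemma 6.

By Lemmas 6 and 9(a), conditionally on $\mathcal H^j$ we can couple
$$Z_j=\Gamma_j+\Delta_j,\qquad\mathrm E\|\Delta_j\|_F^2=o(n^2),$$
with $\Gamma_j$ standard Gaussian. We use independent auxiliary randomness for the coupling. Given $\mathcal H^j$, the pair $(\Gamma_j,\Delta_j)$ is then independent of $\mathcal A^j$ and of the fresh noises. Also, $\|\Delta_j\|=O(\sqrt n)$.

Let $\Pi_j$ project onto the top $\lfloor n/m\rfloor$ eigenvectors of $\mathrm E[xx^\top\mid\mathcal H^j]$, and put $x^j=(I-\Pi_j)x$. Given $\mathcal G_P$, there are at most $2^{\lceil n/m\rceil}$ choices of $\Pi_j$. Thus
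$$\mathrm E\|\Pi_jx\|^2\le\varepsilon_m+o(1),\qquad\mathrm E[x^j(x^j)^\top\mid\mathcal H^j]\preceq\frac mnI.\tag{11}$$

*A bound on the coupling error.* Let $h$ have coordinates $h_i((\Gamma_jx^j)_i,\omega_i)$. Assume the functions $h_i$ are $\mathcal A^j$-measurable and uniformly Lipschitz, and that these coordinates have mean zero given $\mathcal A^j$. We claim that
$$\|\Delta_j^\top h\|=o(n).\tag{12}$$

Put $\Sigma=\mathrm E[hh^\top\mid\mathcal H^j,\Gamma_j,\Delta_j]$. Take a second copy $(\tilde x^j,\tilde h)$, with the same $\mathcal H^j$ and $\Gamma_j$ but independent remaining randomness. Given both copies of $\mathcal A^j$, the products $h_i\tilde h_i$ are independent and have bounded variance. By Lemma 9(c), their means are at most $C|(x^j)^\top\tilde x^j|$ in absolute value. Hence (11) gives
$$\mathrm E\|\Sigma\|_F^2=\mathrm E(h^\top\tilde h)^2\le Cn+Cn^2\,\mathrm E\big((x^j)^\top\tilde x^j\big)^2\le Cmn.$$
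The conditional mean of $\|\Delta_j^\top h\|^2$ is at most $\|\Delta_j\|\,\|\Delta_j\|_F\|\Sigma\|_F=o(n^2)$. This proves (12).

*Use of the second moment hypothesis.* Taking $h=\Gamma_jx^j$ in (12) shows that $(\Gamma_jx^j)^\top\Delta_jx=o(n)$. Therefore
$$\begin{aligned}\|Z_jx\|^2&=\|\Gamma_jx\|^2+\|\Delta_jx\|^2+2(\Gamma_j\Pi_jx)^\top\Delta_jx+o(n)\\&\ge\|\Gamma_jx\|^2+\tfrac12\|\Delta_jx\|^2-2\|\Gamma_j\Pi_jx\|^2-o(n).\end{aligned}$$
Take expectations and sum over $j$. The hypothesis on $A_k(P)$ and (11) give $\sum_j\mathrm E\|\Delta_jx\|^2\le(4\varepsilon_m+o(1))n$. Consequently,
$$\frac1n\sum_j\mathrm E\|Z_jx-\Gamma_jx^j\|^2\le C\varepsilon_m+o(1).\tag{13}$$
Part (a) follows from (11), (13) and the conditional law of large numbers on each piece, by letting $m\to\infty$.

*Proof of (b).* Let $f$ have coordinates $f_i(z_i^\top x,\omega_i)$. For $i\in B^j$, let $h_i$ be $f_i((\Gamma_jx^j)_i,\omega_i)$ minus its mean given $\mathcal A^j$. That mean has absolute value at most $C\|\Pi_jx\|$. So $\mathrm E\|f-h\|^2/n\le C\varepsilon_m+o(1)$.

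On piece $j$, decompose
$$Z_j^\top f=Z_j^\top(f-h)+\Delta_j^\top h+\Gamma_j^\top h.$$
The middle term is $o(n)$ by (12). Split the last term into its components orthogonal and parallel to $x^j$. Gaussian conditioning and the law of large numbers give
$$\Gamma_j^\top h=\|h_{B^j}\|N_j+\sum_{i\in B^j}\mathrm E_{z,\omega}\big[zf_i(z^\top x^j,\omega)\big]+O(\sqrt n),$$
where $z$ and $N_j$ are standard Gaussian vectors, and $N_j$ is independent of $\mathcal A^j$ and $h_{B^j}$.

The map $x\mapsto\mathrm E_{z,\omega}[zf_i(z^\top x,\omega)]$ is $C$-Lipschitz. By integration by parts, it equals $x\,\bar{\mathrm E}\partial_1f_i$.

Let $d^j$ be the contribution of piece $j$ to $d$, and put $\zeta_j=\|h_{B^j}\|N_j/\sqrt{np}$. We have shown that
$$\Big\|d^j-\zeta_j-\frac{Z_j^\top(f-h)}{\sqrt{np}}\Big\|\le\frac Cm\|\Pi_jx\|+o(1).$$
The terms $Z_j^\top(f-h)$ sum to $Z_B^\top(f-h)$, and $\|Z\|=O(\sqrt n)$. Hence, with $C$ independent of $m$,
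$$\mathrm E\Big\|d-\sum_j\zeta_j\Big\|^2+\sum_j\mathrm E\|d^j-\zeta_j\|^2\le C\varepsilon_m+o(1).\tag{14}$$

Each $\zeta_j$ is $\mathcal A^j$-spread, by a Gaussian union bound. Letting $m\to\infty$ in (14) shows that $d$ is $\mathcal A$-spread.

Moreover, $d-d^j$ is $\mathcal A^j$-measurable, so $\zeta_j^\top M(d-d^j)=o(1)$. Up to errors that vanish as $n\to\infty$ and then $m\to\infty$,
$$d^\top Md\approx\sum_j\zeta_j^\top Md^j\approx\sum_j\zeta_j^\top M\zeta_j\approx\frac{\operatorname{tr}M}p\,\frac{\|h\|^2}n\approx\frac{\operatorname{tr}M}p\,\frac{\|f\|^2}n.$$
Part (a), applied to $f_i^2$, finishes the proof.

For $P=\emptyset$, the rows have exactly their prior law. The same calculation then applies with one piece, $\Delta=0$, $\Pi=0$ and $h=f$. ∎

## B Appendix: Proof of Theorem 4

*Step 1 (The cost of one period).* Define
$$\Lambda(a)=\inf_{t>0}\frac{1+a(e^t-1)}t.$$
For $a>0$, differentiation shows that the unique minimizer is $\pi(a)$. Thus $\Lambda(a)=1/\pi(a)+a\psi(\pi(a))$. Both summands are continuous on $[0,\infty)$ and vanish at zero. The function $\Lambda$ is strictly concave, because $\pi$ is strictly decreasing.

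The variable $W$ is bounded and has mean $\theta\in(0,1)$. So $\mu\mapsto\mathrm E[W\psi(\pi(\mu W))]$ decreases continuously and strictly from $\infty$ to $\theta$. This gives $\mu^*$, and the monotonicity of $\psi$ gives $\pi_0$. Moreover,
$$c^*=\mathrm E\Lambda(\mu^*W)-\mu^*\le\Lambda(\mu^*\theta)-\mu^*\le1/\pi_0 .$$
The first inequality is strict if $W$ is not constant. If $W$ is constant, both are equalities.

*Step 2 (Lower bound).* Realize $W$ as $G'(y,\beta_1)^2$, and measure levels by the time $t=-\log(1-q)$. Consider a plan that reaches time $T$. Let $s(t)$ be the state after all reads made at times at most $t$.

For $t<T$, the level after these reads exceeds $1-e^{-t}$. By (2), $\mathrm E\,e^tV(s(t))\le1$. Hence
$$\text{cost}+\mu^*T\ge\mathrm E\Big[\#\text{reads}+\mu^*\int_0^Te^tV(s(t))\,dt\Big].\tag{15}$$

Fix a path with $W>0$. The function $e^tV(1-e^{-t},y,\beta_{1-e^{-t}})$ is positive and continuous, and it tends to $W$. Given $W_-\in(0,W)$, choose $t_0$ after which it is at least $W_-$.

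A read at or after $t_0$, followed by a gap of length $h$, contributes at least
$$1+\mu^*W_-(e^h-1)\ge h\Lambda(\mu^*W_-)$$
to the bracket in (15). Let $t_1$ be the time of the first such read, or $T$ if there is none. The interval $[0,t_1]$ contributes at least $c_1(e^{t_1}-1)$, where $c_1>0$ depends only on the path and on $t_0$.

The bracket is therefore at least $T\Lambda(\mu^*W_-)-O(1)$, uniformly over reading schedules. Fatou's lemma gives
$$\liminf_{T\to\infty}\frac{\text{cost}}T\ge\mathrm E\Lambda(\mu^*W)-\mu^*=c^*.$$
For blind plans, first average $V$ over $(y,\beta)$. The same argument then applies with $W$ replaced by $\theta$.

*Step 3 (Upper bound).* Fix $\mu>\mu^*$. By (2), a step that reads with probability one multiplies $1-q$ by at most $\theta$. Repeat such steps until one is made at a large time $t_0$. Put $\widehat W=\langle G'^2\rangle_s$ for the resulting state $s$. As $t_0\to\infty$, we have $\widehat W\to W$ boundedly. Thus, for large $t_0$,
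$$\vartheta:=\mathrm E\big[\widehat W\psi(\pi(\mu\widehat W))\big]<1.$$

Assign due times after $t_0$ with period $\pi(\mu\widehat W)$ and a uniform random offset. If $\widehat W=0$, then $V=0$ and no further read is needed. At each step, read if some unserved due time is at most the current time $t$.

After this step, the last read was made no earlier than $t-A$, where the age $A$ is uniform over one period and independent of the future of $\beta$ given $s$. By (2), the new level $q$ satisfies
$$1-q\le e^{-t}\,\mathrm E[e^AW]=\vartheta e^{-t}.$$
So the plan reaches any time $T$ in finitely many steps. Its cost is at most $O(1)+T\,\mathrm E[1/\pi(\mu\widehat W)]$. Let $T\to\infty$, then $t_0\to\infty$, and then $\mu\downarrow\mu^*$.

For blind plans, use a constant period and let it increase to $\pi_0$. ∎

## C Auxiliary Lemma

**Lemma 9.**

**(a)** (Talagrand, 1996.) For every law $\nu$ on $\mathbb R^d$, there is a coupling of $X\sim\nu$ and $\Gamma\sim\mathcal N(0,I)$ such that $\mathrm E\|X-\Gamma\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$.

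**(b)** (Davidson and Szarek, 2001.) For $k\le p$, all singular values of a standard Gaussian $k\times p$ matrix lie within $\sqrt k+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$. By a union bound, for small fixed $\gamma$ and with probability tending to one,
$$\max_{|R|\le\gamma n}\|Z_RZ_R^\top/p-I\|^2\le C\gamma\log(e/\gamma).$$

**(c)** (Gaussian covariance inequality.) For jointly Gaussian scalars $X,Y$ and Lipschitz functions $f,h$,
$$|\mathrm{Cov}(f(X),h(Y))|\le\mathrm{Lip}(f)\,\mathrm{Lip}(h)\,|\mathrm{Cov}(X,Y)|.$$
Indeed, the derivative of $\mathrm Ef(X)h(Y)$ with respect to $\mathrm{Cov}(X,Y)$ is $\mathrm Ef'(X)h'(Y)$.
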